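# How Many Learners Must Suffer? Simultaneous Regret in Distributed Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ learners on a graph communicate in only $C$ of $T$ rounds, an adversary can force one of them to have regret $\Omega(nT/\sqrt C)$. We ask how much regret can be forced on all members of a set $S$ by the same loss sequence. Let $\Psi(S)=\sum_j\sqrt{\operatorname{dist}(j,S)}$. For every connected graph and every nonempty proper subset $S$, the answer is $\Theta(n\sqrt T+\Psi(S)T/\sqrt C)$ for convex losses and $\Theta(\Psi(S)^2T/(nC))$ for strongly convex losses. These rates hold with absolute constants once the dimension $d$ is at least a constant times $\log n$, and $C$ (for strongly convex losses, also $T/C$) exceeds a polynomial in $n$, $d$ and $\log T$. One deterministic algorithm attains them for all $S$ at once, so it is minimax optimal for the $k$-th largest regret for every $k<n$. The key idea is to retire a learner once it is certain to do at least as well as the best fixed decision, and to show that only retired learners contribute to the leading network cost. When $S$ contains everyone, the rates drop to $\sqrt T+T/C$ and $1+T/C^2$, up to logarithms and for fixed $n$ and $d$.

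## 1. Introduction

In distributed online convex optimization (OCO), each node of a graph is a learner that sees only its own losses but is evaluated on the sum of everyone's losses. Wan et al. (2022) studied how regret depends on the number $C$ of communication rounds. They proved lower bounds of $\Omega(nT/\sqrt C)$ for convex losses and $\Omega(nT/C)$ for strongly convex losses, and deduced that their projection-free algorithm uses a nearly optimal number of communication rounds.

However, these bounds concern one learner. Section 5.3 of that paper observes that the other learners can do well on the hard instance, and leaves open whether all learners can be made to suffer at once. We ask the more general question: *which sets of learners can be hurt by the same loss sequence, and by how much?* In particular, what is the minimax value of the $k$-th largest regret? Published upper bounds do not distinguish it from the largest.

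In this paper, we answer this question on every connected graph. Let $S^+$ be the set of learners that finish with positive regret. If $S^+$ is nonempty, our algorithm, distributed exponential weights with retirement (D-EWR), guarantees for convex losses that the regret of every learner is

$$
O\Big(n\sqrt T+(1+\Psi(S^+))\frac{T}{\sqrt C}\Big)+\operatorname{poly}(n)\sqrt d\,\log T\cdot\frac TC .
$$

Only learners with nonpositive regret contribute to $\Psi(S^+)$. To hurt some learners, the adversary must therefore let others match the best fixed decision, and the damage is limited by how many they are and how far they lie from the rest. The algorithm has three components.

- **Delegation.** The recent losses of each node are handled by its nearest active learner, which adds a linear correction to a common distribution. A weighted sum of these corrections gains more than stale information loses.
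- **Reweighting.** Learners that are doing badly receive more weight and make smaller corrections. As a result, one learner can fall behind only if another gets ahead by much more.
- **Retirement.** A learner that is far enough ahead switches to a safe algorithm, and the others retune to the remaining set.

Several ingredients are borrowed. Exponential weights with a Gaussian prior are used as in Gopi et al. (2022) and Agarwal et al. (2023). Interleaving two copies to absorb delay is due to Weinberger and Ordentlich (2002), and the reweighting is a form of approachability (Blackwell, 1956).

Furthermore, we prove matching lower bounds for every set $S$. For the three topologies in the experiments of Wan et al. (2022), and in the regime stated in the abstract, the minimax $k$-th largest regret for $k<n$ has the following order.

| Graph | Convex losses | Strongly convex losses |
|---|---|---|
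| complete | $n\sqrt T+(n-k)T/\sqrt C$ | $(n-k)^2T/(nC)$ |
| square grid | $n\sqrt T+(n-k)^{5/4}T/\sqrt C$ | $(n-k)^{5/2}T/(nC)$ |
| cycle | $n\sqrt T+(n-k)^{3/2}T/\sqrt C$ | $(n-k)^{3}T/(nC)$ |

For $k=n$ the leading network term vanishes. This answers the question of Wan et al. negatively for fixed $n$ and $d$.

Like their lower bounds, our results are information-theoretic. D-EWR transmits loss functions and computes expectations under log-concave distributions, and it is not projection-free.

## 2. Related Work

In this section, we review bounds for the worst learner and earlier ideas related to our corrections.

### 2.1 Regret of the Worst Learner

Yan et al. (2013) and Hosseini et al. (2013) gave gossip algorithms for distributed OCO, and Zhang et al. (2017) gave a projection-free one. Let $\gamma$ be the spectral gap of the gossip matrix. Wan et al. (2024) obtained regret $O(n\gamma^{-1/4}\sqrt{T\log n})$ for every learner. On a particular family of graphs, they also strengthened the communication lower bounds to $\Omega(n\gamma^{-1/4}T/\sqrt C)$ and $\Omega(n\gamma^{-1/2}T/C)$. Recent extensions treat compressed messages (Yang et al., 2026) and exp-concave losses (Qiu et al., 2026).

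These algorithms use short messages and give the same guarantee to all learners. On a cycle with $C=T$, that guarantee is $\tilde O(n^{3/2}\sqrt T)$. With unrestricted messages and large $T$, we retain it while ensuring that at least $n^{2/3}$ learners have the centralized regret $O(n\sqrt T)$.

### 2.2 Compensating for Stale Information

For two experts, Kanade et al. (2012) offset the cost of blockwise updates by negative regret earned inside blocks. Hsieh et al. (2022) showed that optimistic steps under delay should be larger than update steps. In stochastic optimization, Woodworth et al. (2020) used the fact that local updates on a quadratic average to a centralized update. Our corrections are related to all three ideas. None of these works studies the joint behavior of the individual regrets.

## 3. Preliminaries

In this section, we fix the model and state the known results that we use.

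### 3.1 Definitions

The learners form the vertex set $V=[n]$, $n\ge2$, of a known connected graph with diameter $D$. In round $t$, learner $i$ chooses $x_i(t)\in\mathcal K$ and then observes the function $f_{t,i}$. With $f_t=\sum_jf_{t,j}$, its regret is

$$
R_{T,i}=\sum_{t=1}^Tf_t(x_i(t))-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).
$$

As in the lower bounds of Wan et al. (2022), at most $C$ communication rounds are fixed in advance. At the end of each, neighbors exchange arbitrary messages.

For nonempty $S\subseteq V$ and $k\in[n]$, define

$$
\Psi(S)=\sum_{j\in V}\sqrt{\operatorname{dist}(j,S)},\qquad \Psi_k=\max_{|S|=k}\Psi(S).
$$

Then $\Psi$ decreases as $S$ grows, $\Psi(V)=0$, and $1\le\Psi(S)\le n\sqrt D$ for $S\ne V$. We write $\ell=1+\ln T$, and $\operatorname{clip}$ denotes truncation to $[-1,1]$. From now on, $O$, $\Omega$ and $\Theta$ hide only absolute constants.

### 3.2 Assumptions

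**Assumption 1.** The set $\mathcal K\subset\mathbb R^d$ is compact and convex, has nonempty interior, and contains the origin. Moreover, $\|x\|_2\le R$ on $\mathcal K$.

**Assumption 2.** Each $f_{t,i}$ is $G$-Lipschitz and $\alpha$-strongly convex on $\mathcal K$, where $\alpha\ge0$.

**Assumption 3.** The communication budget satisfies $2D\le C\le T$.

If $\alpha>0$, comparing a loss at $x$, $y$ and their midpoint gives $\alpha\|x-y\|_2^2/8\le G\|x-y\|_2/2$. We may therefore assume $\alpha R\le4G$.

### 3.3 Algorithmic Ingredients

The first lemma is the logarithmic Sobolev inequality for strongly log-concave measures (Bobkov and Ledoux, 2000) combined with Herbst's argument (Ledoux, 2001).

**Lemma 1.** Let $X$ have density proportional to $e^{-W}$ on $\mathcal K$, where $W$ is $\kappa$-strongly convex. If $f$ is $H$-Lipschitz, then $\mathbb Ee^{\lambda(f(X)-\mathbb Ef(X))}\le e^{\lambda^2H^2/(2\kappa)}$ for all real $\lambda$. In particular, $\operatorname{Var}f(X)\le H^2/\kappa$.

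**Lemma 2** (Zinkevich, 2003; Bartlett et al., 2007). Online gradient descent (OGD) has regret at most $2RH\sqrt B$ on at most $B$ convex $H$-Lipschitz losses. If the $m$-th loss is $H_m$-Lipschitz and $\alpha_m$-strongly convex, OGD with suitable steps has regret at most $\sum_mH_m^2/(2\sum_{l\le m}\alpha_l)$.

## 4. Distributed Exponential Weights with Retirement (D-EWR)

In this section, we describe D-EWR, state its guarantees, and prove them.

### 4.1 The Algorithm

We divide time into blocks $\mathcal T_1,\dots,\mathcal T_B$. Block $m$ has $K_m=DL_m$ rounds, except that the last may be cut short. After every $L_m$-th round of the block, each learner forwards everything it knows. This has two consequences.

- Within block $m$, learner $i$ knows $f_{s,j}$ in round $t$ whenever $t-s>L_m\operatorname{dist}(i,j)$.
- At the start of block $m$, everyone knows all losses from blocks $1,\dots,m-2$.

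Let $g_t=f_t/n$ and $F_m=\sum_{t\in\mathcal T_m}g_t$, and let $\mathcal P_m=\{l\ge1:l<m,\ l\equiv m \bmod 2\}$. Given $h>0$ and a rate $\beta_m$, everyone can form the density

$$
p_m(x)\propto\exp\Big(-\frac h2\|x\|_2^2-\beta_m\sum_{l\in\mathcal P_m}F_l(x)\Big),\qquad x\in\mathcal K.
$$

Playing its mean throughout the block costs about $\beta_m\operatorname{Var}_{p_m}F_m$ in regret. Most of this variance consists of covariances between different rounds, which can be recovered by reacting to earlier losses in the block. Since covariance is bilinear, that task can be divided among the learners.

**Weights and delegates.** Each learner has a score $z_i(m)$, with $z_i(-1)=z_i(0)=0$. Given a threshold $Z>0$ and a floor $\varepsilon>0$, set $S_0=V$ and

$$
S_m=\{i\in S_{m-1}:z_i(m-2)>-Z\},\qquad w_i(m)=\frac{e^{\beta_1z_i(m-2)}}{\sum_{j\in S_m}e^{\beta_1z_j(m-2)}}\quad(i\in S_m). \tag{1}
$$

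Members of $S_m$ are *active*, and the others are *retired*. If $S_m\neq\emptyset$, let $\pi(j)$ be an active learner nearest to $j$, with ties broken by index, and let $r_j=\operatorname{dist}(j,S_m)$.

**Corrections.** For $\lambda\ge1$ and integers $u\ge0$, put $\rho_\lambda(u)=(1-1/\lambda)^u$, with $0^0=1$. Block $m$ uses the nonincreasing kernel

$$
\phi(u)=1+\rho_{K_m}(u)+\sum_{j\notin S_m}\frac{\sqrt{r_j}}{\Psi(S_m)}\,\rho_{L_mr_j}(u)\ \le\ 3.
$$

In round $t\in\mathcal T_m$, an active learner $i$ computes

$$
U_{t,i}=\frac1{n(w_i(m)+\varepsilon)}\sum_{j:\pi(j)=i}\ \sum_{s\in\mathcal T_m,\ t-s>L_mr_j}\phi(t-s)f_{s,j}
$$

and plays

$$
x_i(t)=\mathbb E\Big[\Big(1-\operatorname{clip}\big(8\beta_m(U_{t,i}(X)-U_{t,i}(X'))\big)\Big)X\Big], \tag{2}
$$

where $X,X'\sim p_m$ are independent. The factor multiplying $X$ is nonnegative, and by antisymmetry it has mean one. Hence $x_i(t)\in\mathcal K$.

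**Scores.** Write $\langle f,g\rangle=\operatorname{Cov}_{p_m}(f,g)$. For active $i$, define

$$
Q(m)=\sum_{s,t\in\mathcal T_m}\phi(|t-s|)\langle g_s,g_t\rangle,\qquad A_i(m)=\sum_{t\in\mathcal T_m}\langle U_{t,i},g_t\rangle,
$$

$$
e_i(m)=\beta_m\big(Q(m)-8A_i(m)\big),\qquad z_i(m)=z_i(m-1)+e_i(m). \tag{3}
$$

Scores of retired learners are frozen.

**Algorithm 1 (D-EWR).** For $m=1,\dots,B$:

1. Every learner computes all scores $z_j(m-2)$ by (3), and then $S_m$, $w(m)$ and $p_m$.
2. Every active learner plays (2) in each round of the block.
3. Every retired learner plays one point throughout the block. It chooses this point by OGD on the losses $F_l$ since its retirement, using separate copies for odd and even blocks.
4. All learners forward information as described above.

Let $Z_0$ be a bound on the combined regret of the two OGD copies, measured on the losses $F_l$ and valid for every retirement time.

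### 4.2 Theoretical Guarantees

We start with a bound for general parameters. It holds for every loss sequence, and hence against adaptive adversaries.

**Theorem 1.** Under Assumptions 1–3, suppose that $\varepsilon n\le1$, that $\beta_1\ge\beta_2\ge\dots\ge\beta_*>0$, and that there are numbers $\sigma_m>0$ with

$$
\sigma_m^2\ge\frac{G^2}{h+\alpha\beta_m\sum_{l\in\mathcal P_m}K_l},\qquad \beta_1K_m\sigma_m\le\frac{\varepsilon}{200\sqrt\ell}. \tag{4}
$$

Let $\Lambda=d\ln T+\ln n+1+hR^2/2$ and $Z=Z_0+2GR+3\Lambda/\beta_*$. If $S_B\neq\emptyset$, put $\psi_m=\Psi(S_m)/n$ and

$$
Y=2GR+\frac{3\Lambda}{\beta_B}+\sum_{m=1}^B\beta_m\sigma_m^2K_m\big(12+1296\psi_m^2L_m\big).
$$

Then Algorithm 1 ensures:

- (a) $R_{T,i}\le0$ for every $i\notin S_B$;
- (b) $R_{T,i}\le n(Y+2\varepsilon nZ)$ for every $i\in S_B$;
- (c) $\min_iR_{T,i}\le nY$ if $S_B=V$.

Let $S^+=\{i:R_{T,i}>0\}$. The next two corollaries use the parameters given in Appendix A. They assume $S^+\neq\emptyset$, since otherwise there is nothing to bound.

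**Corollary 1.** Let $\alpha=0$ and $\mathcal E_{\rm c}=n^3D^{3/2}\sqrt{\ell(d\ell+\ln n)}\,T/C$. With at most $C$ communication rounds, D-EWR ensures

$$
\max_iR_{T,i}\le GR\cdot O\Big(n\sqrt T+\frac{(1+\Psi(S^+))T}{\sqrt C}+\mathcal E_{\rm c}\Big),\qquad \min_iR_{T,i}\le GR\cdot O\big(n\sqrt T+\mathcal E_{\rm c}\big).
$$

**Corollary 2.** Let $\alpha>0$ and $\mathcal E_{\rm sc}=n^7D^3\ell^3(d\ell+\ln n)(1+DT/C^2)$. With at most $C$ communication rounds, D-EWR ensures

$$
\max_iR_{T,i}\le\frac{G^2}\alpha\,O\Big(\frac{(1+\Psi(S^+)^2)T}{nC}+\mathcal E_{\rm sc}\Big),\qquad \min_iR_{T,i}\le\frac{G^2}\alpha\,O(\mathcal E_{\rm sc}).
$$

**Corollary 3.** Simultaneously for all nonempty $S\subseteq V$, D-EWR ensures

$$
\min_{i\in S}R_{T,i}\le\begin{cases}GR\cdot O\big(n\sqrt T+\Psi(S)T/\sqrt C+\mathcal E_{\rm c}\big),&\alpha=0,\\[3pt](G^2/\alpha)\cdot O\big(\Psi(S)^2T/(nC)+\mathcal E_{\rm sc}\big),&\alpha>0.\end{cases}
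$$

The $k$-th largest regret satisfies the same bounds with $\Psi_k$ in place of $\Psi(S)$.

**Remark 1.** For $S\ne V$, the remainder $\mathcal E_{\rm c}$ is absorbed by the preceding term once $C\ge n^6D^3\ell(d\ell+\ln n)$. The remainder $\mathcal E_{\rm sc}$ is absorbed once $\min\{C,T/C\}\ge n^8D^4\ell^3(d\ell+\ln n)$. We have not optimized the powers of $n$.

**Remark 2.** On the complete graph, $\Psi_k=n-k$. In general, a node at distance $r\ge1$ from $S$ is the center of a ball of radius $r-1$ that avoids $S$. Hence $r=O(n-k)$ on a cycle and $r=O(\sqrt{n-k})$ on a square grid. Both orders are attained by a constant fraction of $V\setminus S$ when it is an arc, or contains a square of side $\lfloor\sqrt{n-k}\rfloor$. This gives the exponents in the table of Section 1.

### 4.3 Analysis

We prove Theorem 1 here. The corollaries and two estimates on exponential weights are proved in the appendices.

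#### 4.3.1 The Gain in One Block

Fix a block and omit its index. The form $\langle\cdot,\cdot\rangle$ is positive semidefinite, and we denote its seminorm by $\|\cdot\|$. By Lemma 1 and (4), every $f_{s,j}$ and $g_s$ has seminorm at most $\sigma$.

**Lemma 3.** We have $\operatorname{Var}_pF\le Q$. Moreover, $|A_i|\le18\sigma K\sqrt Q/\varepsilon$ for every $i\in S$, and

$$
\sum_{i\in S}(w_i+\varepsilon)A_i\ge\frac Q2-\frac32K\sigma^2-9\sigma\psi\sqrt{KLQ}.
$$

*Proof.* In this proof, set $g_t=0$ outside the block. Define

$$
Q_\lambda=\sum_{s,t}\rho_\lambda(|t-s|)\langle g_s,g_t\rangle,\qquad N_u^2=\sum_{s\in\mathbb Z}\|g_{s+1}+\dots+g_{s+u}\|^2.
$$

Let $q=1-1/\lambda$ and $y_t=\sum_{s\le t}q^{t-s}g_s$. Summing a geometric series gives $Q_\lambda=(1-q^2)\sum_{t\in\mathbb Z}\|y_t\|^2$. Thus $Q_\lambda\ge0$ and $\sum_t\|y_t\|^2\le\lambda Q_\lambda$. Since $g_t=y_t-qy_{t-1}$,

$$
g_{s+1}+\dots+g_{s+u}=y_{s+u}-y_s+\frac1\lambda\sum_{t=s}^{s+u-1}y_t.
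$$

The triangle inequality now gives

$$
N_u\le3\sqrt{\lambda Q_\lambda}\qquad(u\le\lambda). \tag{5}
$$

By the definition of $\phi$,

$$
Q=\operatorname{Var}_pF+Q_K+\sum_{j\notin S}\frac{\sqrt{r_j}}{\Psi(S)}Q_{Lr_j}. \tag{6}
$$

All terms are nonnegative, which proves the first claim.

Next, let $P_j(v)=\sum\phi(t-s)\langle f_{s,j},g_t\rangle$, where the sum is over rounds $s,t$ of the block with $0<t-s\le v$. In particular, $P_j(0)=0$. For $v\ge1$, put $c_u=\phi(u)-\phi(u+1)$ for $1\le u<v$, and $c_v=\phi(v)$. These coefficients are nonnegative and sum to at most $3$, and

$$
P_j(v)=\sum_{u=1}^vc_u\sum_{s\in\mathcal T}\langle f_{s,j},g_{s+1}+\dots+g_{s+u}\rangle.
$$

By Cauchy–Schwarz and (5),

$$
|P_j(v)|\le9\sigma\sqrt{K\lambda Q_\lambda}\qquad(v\le\lambda). \tag{7}
$$

The definition of $U_{t,i}$ gives

$$
(w_i+\varepsilon)A_i=\frac1n\sum_{j:\pi(j)=i}\big(P_j(K)-P_j(Lr_j)\big). \tag{8}
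$$

Since $Lr_j\le K$, applying (7) with $\lambda=K$ proves the second claim.

Finally, sum (8) over $i\in S$. The first terms give

$$
\frac1n\sum_jP_j(K)=\sum_{s<t}\phi(t-s)\langle g_s,g_t\rangle\ge\frac Q2-\frac32K\sigma^2.
$$

For the second terms, (7) with $\lambda=Lr_j$, concavity of the square root, and (6) give

$$
\frac1n\sum_{j\notin S}|P_j(Lr_j)|\le9\sigma\psi\sqrt{KL}\sum_{j\notin S}\frac{\sqrt{r_j}}{\Psi(S)}\sqrt{Q_{Lr_j}}\le9\sigma\psi\sqrt{KLQ}.\qquad\blacksquare
$$

#### 4.3.2 Proof of Theorem 1

Let $M_m=-\beta_m^{-1}\ln\mathbb E_{p_m}e^{-\beta_mF_m}$. The following lemmas connect scores with regret.

**Lemma 4.** If $i\in S_m$, then $\sum_{t\in\mathcal T_m}g_t(x_i(t))\le M_m+e_i(m)+1/(\beta_1T)$.

**Lemma 5.** For every $m$ with $S_m\ne\emptyset$ and every $x\in\mathcal K$,

$$
\sum_{l\le m}\big(M_l-F_l(x)\big)\le2GR+\frac{2d\ln T+hR^2}{\beta_m}.
$$

Together they show that, for $i\in S_m$ and $x\in\mathcal K$,

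$$
\sum_{l\le m}\sum_{t\in\mathcal T_l}\big(g_t(x_i(t))-g_t(x)\big)\le z_i(m)+2GR+\frac{2\Lambda}{\beta_m}. \tag{9}
$$

Directly from the definitions, $Q(m)\le3K_m^2\sigma_m^2$ and $|A_i(m)|\le3K_m^2\sigma_m^2/\varepsilon$. By (4),

$$
|e_i(m)|\le27\beta_mK_m^2\sigma_m^2/\varepsilon\le1/\beta_1. \tag{10}
$$

**Retired learners.** Suppose the last active block of learner $i$ is $m<B$. Then $z_i(m-1)\le-Z$, so $z_i(m)\le-Z+1/\beta_1$. Adding the OGD regret to (9) gives

$$
R_{T,i}/n\le-Z+1/\beta_1+2GR+2\Lambda/\beta_*+Z_0\le0.
$$

This proves (a).

**Active learners.** Suppose $S_B\ne\emptyset$. The weights $w_i(m)+\varepsilon$ sum to at most $2$. Omitting the block index, Lemma 3 therefore gives

$$
\begin{aligned}
\sum_{i\in S}(w_i+\varepsilon)e_i&\le\beta\big(-2Q+12K\sigma^2+72\sigma\psi\sqrt{KLQ}\big)\\
&\le-\beta Q+\beta\sigma^2K(12+1296\psi^2L).
\end{aligned} \tag{11}
$$

We use the negative term to pay for changing the weights. Let $o_m$ be the difference between the largest and smallest values of $e_i(m)$ on $S_m$, and let $o_0=0$. Lemma 3 gives $o_m\le288\beta_m\sigma_mK_m\sqrt{Q(m)}/\varepsilon$. By (4) and $\beta_m\le\beta_1$,

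$$
\tfrac38\beta_1o_m^2\le\beta_mQ(m). \tag{12}
$$

Define $\Phi_m(z)=\beta_1^{-1}\ln\sum_{i\in S_m}e^{\beta_1z_i}$. Its gradient at $z(m-2)$ is $w(m)$. Its Hessian, applied to two vectors, is $\beta_1$ times their covariance under a distribution on $S_m$. This is at most $\beta_1/4$ times the product of their ranges. Integrating the gradient from $z(m-1)$ to $z(m)$ gives

$$
\Phi_m(z(m))-\Phi_m(z(m-1))\le\sum_{i\in S_m}w_i(m)e_i(m)+\frac{\beta_1}4\Big(o_{m-1}o_m+\frac{o_m^2}2\Big).
$$

We have $\Phi_{m+1}\le\Phi_m$ pointwise and $\sum_mo_{m-1}o_m\le\sum_mo_m^2$. Summing over $m$ and using (12), we obtain

$$
\max_{i\in S_B}z_i(B)\le\frac{\ln n}{\beta_1}+\sum_m\sum_{i\in S_m}w_i(m)e_i(m)+\sum_m\beta_mQ(m).
$$

Because retired scores are frozen, $\sum_m\sum_{i\in S_m}e_i(m)=\sum_{j\in V}z_j(B)$. Thus (11) yields

$$
\max_{i\in S_B}z_i(B)+\varepsilon\sum_{j\in V}z_j(B)\le\frac\Lambda{\beta_B}+\sum_m\beta_m\sigma_m^2K_m(12+1296\psi_m^2L_m). \tag{13}
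$$

If $m$ is the last active block of learner $j$, then $z_j(m-2)>-Z$. Hence (10) gives $z_j(B)\ge-Z-2/\beta_1\ge-2Z$. Substituting this into (13) and applying (9) proves (b).

If $S_B=V$, the left side of (13) is at least $(1+\varepsilon n)\min_jz_j(B)$. The right side is positive, so it also bounds $\min_jz_j(B)$. Now (9) proves (c). $\blacksquare$

## 5. Lower Bounds

In this section, we show that Corollary 3 is tight. The graph is arbitrary, Assumption 3 holds, and

$$
\mathcal K=[-R/\sqrt d,R/\sqrt d]^d,\qquad d\ge576\ln(2n).
$$

We say that regret $\Delta$ *can be forced on $S$* if, for every possibly randomized algorithm, some fixed loss sequence gives $\min_{i\in S}R_{T,i}\ge\Delta$ with probability at least $1/3$. By averaging, it suffices to construct a random sequence with this property.

### 5.1 Convex Losses

Abernethy et al. (2008) used independent random linear losses, and Wan et al. (2022) held them fixed between communications. We instead let a node at distance $r$ from $S$ look $r$ steps ahead in a common random sequence.

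**Theorem 2.** For every nonempty $S\subseteq V$, linear $G$-Lipschitz losses can force regret

$$
\frac{GR}{12}\max\Big\{n\sqrt T,\ \frac{\Psi(S)T}{\sqrt C}\Big\}
$$

on $S$.

*Proof.* We first prove the second bound, for which we may assume $S\ne V$. Put $\Psi=\Psi(S)$, $r_j=\operatorname{dist}(j,S)$ and $W=GR\Psi T/\sqrt C$.

Cut time after every communication round and after every multiple of $\lceil T/C\rceil$. This produces $N\le2C$ epochs with lengths $\tau_b\le2T/C$. Let $\xi_1,\dots,\xi_{N+D}$ be independent standard Gaussian vectors in $\mathbb R^d$. Taking signs coordinatewise, define the unit vectors

$$
s_{b,r}=\frac{\operatorname{sign}(\xi_b+\dots+\xi_{b+r-1})}{\sqrt d},\qquad s_*=\frac{\operatorname{sign}(\xi_1+\dots+\xi_{N+D})}{\sqrt d}.
$$

In epoch $b$, each $j\notin S$ receives the loss $Gs_{b,r_j}^\top x$, and members of $S$ receive zero. Comparing with $-Rs_*$ gives $R_{T,i}\ge H_i+H_*$, where

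$$
H_i=\sum_tf_t(x_i(t)),\qquad H_*=GR\sum_{j\notin S}\sum_b\tau_b\,s_{b,r_j}^\top s_*.
$$

*The comparator.* For centered jointly Gaussian variables with correlation $c$, the expected product of their signs is $(2/\pi)\arcsin c$. Since $N+D\le3C$,

$$
\mathbb E\,s_{b,r}^\top s_*\ge\frac2\pi\sqrt{\frac r{3C}}\ge\frac13\sqrt{\frac rC}.
$$

Hence $\mathbb EH_*\ge W/3$.

The variable $H_*$ is an average of $d$ independent terms, one per coordinate. To bound their second moments, note that the sign from $s_*$ does not affect absolute values. For fixed $j$, split the epochs into residue classes modulo $r_j$. Within a class, the vectors $s_{b,r_j}$ are independent and centered. Each term therefore has $L^2$ norm at most

$$
GR\sum_{j\notin S}\sum_{c=1}^{r_j}\Big(\sum_{b\equiv c}\tau_b^2\Big)^{1/2}\le GR\sum_{j\notin S}\sqrt{2r_jT^2/C}=\sqrt2\,W.
$$

Chebyshev's inequality gives

$$
\Pr(H_*<W/6)\le72/d<1/6. \tag{14}
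$$

*The learners.* Fix $i\in S$. A loss given to $j$ in epoch $b'$ can affect a decision of $i$ in epoch $b$ only if $b-b'\ge r_j$. Thus the decisions of $i$ in epoch $b$ depend only on $\xi_1,\dots,\xi_{b-1}$ and the algorithm's randomness. Let $y_b$ be their sum.

For each $j\notin S$ and each class $c$ modulo $r_j$, successive conditioning and $\cosh u\le e^{u^2/2}$ give

$$
\mathbb E\exp\Big(-\lambda G\sum_{b\equiv c}s_{b,r_j}^\top y_b-\frac{\lambda^2G^2}{2d}\sum_{b\equiv c}\|y_b\|_2^2\Big)\le1.
$$

Replace $\lambda$ by $\lambda\Psi\sqrt{r_j}$, and average the exponents over all pairs $(j,c)$ with weights $1/(\Psi\sqrt{r_j})$. These weights sum to one. Put $v_i=\sum_t\|x_i(t)\|_2^2/(R^2T)\le1$, so that $\sum_b\|y_b\|_2^2\le2R^2T^2v_i/C$. Convexity of the exponential gives

$$
\mathbb E\exp\big(-\lambda H_i-\lambda^2W^2v_i/d\big)\le1.
$$

Fix $\lambda>0$. By Markov's inequality and a union bound, with probability at least $1/2$,

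$$
H_i\ge-\frac{\lambda W^2v_i}d-\frac{\ln(2n)}\lambda\qquad\text{for all }i\in S. \tag{15}
$$

With $\lambda=d/(24W)$, the right side is at least $-W/12$. Together with (14), this gives $\min_{i\in S}R_{T,i}\ge W/12$ with probability at least $1/3$.

For the first bound, make every round an epoch and give every learner the loss $Gs_{t,1}^\top x$. Every decision in round $t$ then depends only on $\xi_1,\dots,\xi_{t-1}$ and the algorithm's randomness. The same calculation applies with $r_j=1$ for all $j\in V$, with $n$ in place of $\Psi$, and with $T$ in place of $C$. $\blacksquare$

### 5.2 Strongly Convex Losses

**Theorem 3.** For every nonempty $S\subsetneq V$, losses satisfying Assumption 2 with $\alpha>0$ and $G=2\alpha R$ can force regret

$$
\frac{\alpha R^2\,\Psi(S)^2\,T}{96\,nC}
$$

on $S$.

*Proof.* Use the first construction above with $\alpha R$ in place of $G$, and add $\frac\alpha2\|x\|_2^2$ to every local loss. Let $H_i$ and $H_*$ refer to the linear parts. Put $W=\alpha R^2\Psi T/\sqrt C$ and $J=n\alpha R^2T$. Comparing with $-\kappa Rs_*$, where $\kappa=W/(6J)\le1$, gives

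$$
R_{T,i}\ge\Big(H_i+\frac J2v_i\Big)+\Big(\kappa H_*-\frac J2\kappa^2\Big).
$$

If $H_*\ge W/6$, the second bracket is at least $W^2/(72J)$. If (15) holds with $\lambda=dJ/(2W^2)$, the first bracket is at least $-W^2/(288J)$ for all $i\in S$. Both events hold with probability at least $1/3$, and the two bounds sum to $W^2/(96J)$. $\blacksquare$

**Remark 3.** In the regimes of Remark 1, Theorems 2 and 3 match Corollary 3 up to absolute constants for every nonempty proper subset. Choosing a set that attains $\Psi_k$ shows that D-EWR is optimal for the $k$-th largest regret, simultaneously for all $k<n$.

### 5.3 Discussions

For $S=V$, the remainder terms in Corollary 3 matter. The next theorem shows that their growth as $\sqrt d\,T/C$ and $dT/C^2$ is necessary.

**Theorem 4.** Suppose also that $d\le C/2$. Linear $G$-Lipschitz losses can force regret $\Omega(nGR\sqrt d\,T/C)$ on $V$. Losses with $\alpha>0$ and $G=2\alpha R$ can force regret $\Omega(n\alpha R^2dT/C^2)$ on $V$.

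*Proof.* Let $K=\lceil T/(4C)\rceil\le T/C$. The communication rounds cut time into at most $2C$ intervals. Packing these with windows of length $K$ wastes at most $2C(K-1)\le T/2$ rounds. Thus there are at least $C/2\ge d$ disjoint windows with no communication between their decisions.

Choose disjoint sets $V_1,V_2$ of size $N=\lfloor n/2\rfloor$. Draw $a_b,a'_b$ independently and uniformly from $\{-2,1\}$. Fix $\lambda>0$ and $0<\delta\le R/\sqrt d$, and write $x^{(b)}$ for the $b$-th coordinate of $x$. In window $b\le d$, give members of $V_1$ the $5\lambda$-Lipschitz loss

$$
\lambda\big(a_bx^{(b)}+3\max\{|x^{(b)}|-\delta,0\}\big),
$$

and give members of $V_2$ the same loss with $a'_b$. All other losses are zero.

Let $x_*^{(b)}=-\delta\operatorname{sign}(a_b+a'_b)$. Since $1\le|a_b+a'_b|\le4$, every round of window $b$ satisfies

$$
f_t(x)-f_t(x_*)\ge N\lambda\,|x^{(b)}-x_*^{(b)}|.
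$$

Fix a learner $i$. By symmetry assume $i\notin V_2$, so its decisions in window $b$ do not depend on $a'_b$. When $a_b=1$, the two values of $a'_b$ give $x_*^{(b)}=\pm\delta$. For at least one of them, the regret in the window is at least $N\lambda\delta K$. This event therefore has probability at least $1/4$, conditionally on the earlier windows and the algorithm's randomness.

By Azuma's inequality and a union bound, with probability at least $1-ne^{-d/32}\ge1/2$, every learner has at least $d/8$ such windows. Its regret against $x_*$ is then at least $dN\lambda\delta K/8$.

For the first claim, take $\lambda=G/5$ and $\delta=R/\sqrt d$, so that the losses are linear on $\mathcal K$. For the second, take $\lambda=\alpha R/5$ and add $\frac\alpha2\|x\|_2^2$ to every local loss. This lowers the bound by at most $n\alpha Td\delta^2/2$. The choice $\delta=N\lambda K/(8n\alpha T)\le R/\sqrt d$ leaves $d(N\lambda K)^2/(128n\alpha T)$, as required. $\blacksquare$

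For example, fix $n$ and $d$ and take $C=\sqrt T$, the budget used by Wan et al. (2022) for convex losses. Any $n-1$ learners can be forced together to regret of order $T^{3/4}$. All $n$ can be forced only to order $\sqrt T$, up to a logarithm.

Some restriction on the dimension is needed in Theorem 2. If $n\ge2^d$, the learners can occupy all vertices of the cube, and one of them then has zero regret on any linear sequence. In every dimension, however, the proof gives $\mathbb EH_i=0$ and $\mathbb EH_*\ge W/3$. So one distribution gives every member of $S$ expected regret at least $W/3$.

## 6. Conclusion and Future Work

We determined the regret that can be forced on an entire set of learners, on every connected graph, and gave one algorithm that is optimal for all proper subsets at once. Three questions remain. First, the dependence of the remainder terms on $n$ is far from that in Theorem 4. Second, we do not know whether the same guarantees are possible with short messages and linear optimization steps alone. Third, below dimension $\log n$ the learners can benefit from covering different parts of the decision set, and the minimax $k$-th largest regret is open there.

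## Appendix A. Proof of Corollaries 1, 2 and 3

By Theorem 1(a), $S^+\subseteq S_B$. Hence $\psi_m\le\psi_B\le\Psi(S^+)/n$. For the bounds on $\min_iR_{T,i}$, either someone retires and the minimum is nonpositive, or part (c) applies with every $\psi_m=0$. It remains to choose the parameters and bound $Y$ and $\varepsilon nZ$.

**Convex losses.** Take $L_m=L=\lceil T/C\rceil$ and $K=DL\le T$. Then there are at most $C$ communications, and $BK\le2T$. Set

$$
\Lambda=2(d\ln T+\ln n+1),\quad h=\frac\Lambda{R^2},\quad\sigma_m=\frac{GR}{\sqrt\Lambda},\quad\varepsilon=\frac1{n^2\sqrt D},
$$

$$
\nu=\frac{200K\sqrt{\ell\Lambda}}\varepsilon,\qquad\beta_m=\frac\Lambda{GR\,(\sqrt T+\psi_m\sqrt{TL}+\nu)}.
$$

This $\Lambda$ agrees with its definition in Theorem 1, and (4) holds. The rates are nonincreasing because the active sets shrink. Define $\beta_*$ by replacing $\psi_m$ with $\sqrt D$.

We have $\beta_m\sigma_m^2\le GR/\sqrt T$ and $\beta_m\sigma_m^2\psi_m^2L\le GR\psi_B\sqrt{L/T}$. Therefore

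$$
Y=GR\cdot O(\sqrt T+\psi_B\sqrt{TL}+\nu).
$$

By Lemma 2, we may take $Z_0=4GRK\sqrt B$. Then $Z=GR\cdot O(\sqrt{DTL}+\nu)$, so

$$
\varepsilon nZ=GR\cdot O(\sqrt{TL}/n+\nu).
$$

Since $L\le2T/C$ and $n\nu=O(\mathcal E_{\rm c})$, Corollary 1 follows.

**Strongly convex losses.** Put $B_0=\lfloor C/D\rfloor$, $\mu=2T/(DB_0^2)$ and $L_m=\lceil\mu m\rceil$. The first $B_0$ blocks cover $T$ rounds. Thus there are at most $C$ communications, $\mu B\le4T/C$, and $\mu\le8DT/C^2$. Use the constant rate $\beta_m=\beta_*=\beta$, with

$$
\varepsilon=\frac1{n^3D\ell},\qquad\beta=\frac{\alpha\varepsilon^2}{16\cdot200^2\,\ell G^2D(\mu+1)},\qquad h=\alpha\beta K_1.
$$

For $l\le m$ we have $K_l\ge lK_m/(2m)$. Also, $1+\sum_{l\in\mathcal P_m}l\ge m^2/8$. Hence $K_1+\sum_{l\in\mathcal P_m}K_l\ge mK_m/16$. Since $K_m/m\le D(\mu+1)$, condition (4) holds with $\sigma_m^2=16G^2/(\alpha\beta mK_m)$.

Now $\beta\sigma_m^2K_m=16G^2/(\alpha m)$, while $\sum_m1/m\le\ell$ and $\sum_mL_m/m\le4T/C+\ell$. Using $\alpha R\le4G$, we get $GR+\Lambda/\beta=(G^2/\alpha)\,O(\mathcal E_{\rm sc}/n)$. Together with $\psi_B^2\le D$, this gives

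$$
Y=\frac{G^2}\alpha\,O\Big(\frac{\psi_B^2T}C+\frac{\mathcal E_{\rm sc}}n\Big).
$$

Every block has at most $5DT/C$ rounds, so Lemma 2 allows $Z_0=5G^2DT\ell/(\alpha C)$. Consequently,

$$
\varepsilon nZ=\frac{G^2}\alpha\,O\Big(\frac T{n^2C}+\frac{\mathcal E_{\rm sc}}n\Big),
$$

which proves Corollary 2.

**All sets.** If some member of $S$ has nonpositive regret, Corollary 3 is immediate. Otherwise $S\subseteq S^+$, so $\Psi(S^+)\le\Psi(S)$. For $S\ne V$, use $\Psi(S)\ge1$ and the bound on the maximum. For $S=V$, use the bound on the minimum. Finally, the $k$-th largest regret equals $\max_{|S|=k}\min_{i\in S}R_{T,i}$. $\blacksquare$

## Appendix B. Proof of Lemma 4

Omit the block index, and let $a=8\beta(U_{t,i}(X)-U_{t,i}(X'))$. The function $U_{t,i}$ is $(3KG/\varepsilon)$-Lipschitz. By Lemma 1 and (4), $a$ is sub-Gaussian with variance proxy

$$
1152(\beta K\sigma/\varepsilon)^2\le1/(4\ell).
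$$

Therefore

$$
\mathbb E(a-\operatorname{clip}a)^2\le\int_0^\infty4y\,e^{-2\ell(1+y)^2}dy\le e^{-2\ell}.
$$

Apply Jensen's inequality to (2), and then use $\mathbb E\operatorname{clip}a=0$ and Cauchy–Schwarz:

$$
\begin{aligned}
g_t(x_i(t))&\le\mathbb Eg_t-\mathbb E\big[\operatorname{clip}(a)\,(g_t(X)-\mathbb Eg_t)\big]\\
&\le\mathbb Eg_t-8\beta\langle U_{t,i},g_t\rangle+\sigma e^{-\ell}.
\end{aligned} \tag{16}
$$

Next, put $\zeta=-\beta(F(X)-\mathbb EF)$ and $\theta=\beta K\sigma\le1/(200\sqrt\ell)$. For $\lambda\ge1$ and all real $y$,

$$
e^y\le1+y+y^2+e^{1+\lambda(y-1)},
$$

as is seen by treating $y\le1$ and $y>1$ separately. Taking $\lambda=\theta^{-2}$ and applying Lemma 1 gives

$$
\mathbb Ee^\zeta\le1+\beta^2\operatorname{Var}F+e^{1-1/(2\theta^2)}.
$$

Since $\theta\le1/4$, we have $\theta^{-1}e^{1-1/(2\theta^2)}\le e^{-1/(4\theta^2)}\le e^{-\ell}$. By Lemma 3,

$$
\mathbb EF-M=\beta^{-1}\ln\mathbb Ee^\zeta\le\beta Q+K\sigma e^{-\ell}.
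$$

Summing (16) over the block now bounds its loss by $M+e_i+2K\sigma e^{-\ell}$. By (4), the last term is at most $1/(\beta_1T)$. $\blacksquare$

## Appendix C. Proof of Lemma 5

We combine the standard mix-loss argument (de Rooij et al., 2014) with the volume argument of Blum and Kalai (1999). Let $p_0\propto e^{-h\|x\|_2^2/2}$ on $\mathcal K$, and define

$$
W_l(\beta)=-\frac1\beta\ln\mathbb E_{p_0}\exp\Big(-\beta\sum_{k\in\mathcal P_l\cup\{l\}}F_k\Big),
$$

with $W_{-1}=W_0=0$. By the power mean inequality, $W_l$ is nonincreasing in $\beta$. Since $M_l=W_l(\beta_l)-W_{l-2}(\beta_l)$ and the rates are nonincreasing, telescoping gives

$$
\sum_{k\in\mathcal P_l\cup\{l\}}M_k\le W_l(\beta_l).
$$

The set $(1-1/T)x+\mathcal K/T$ has $p_0$-measure at least $T^{-d}e^{-hR^2/2}$. On this set, each $g_t$ exceeds $g_t(x)$ by at most $2GR/T$. If the blocks in $\mathcal P_l\cup\{l\}$ contain $T_l$ rounds, it follows that

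$$
W_l(\beta_l)\le\sum_{k\in\mathcal P_l\cup\{l\}}F_k(x)+\frac{2GRT_l}T+\frac{d\ln T+hR^2/2}{\beta_l}.
$$

Add these inequalities for $l=m$ and, if $m>1$, for $l=m-1$. $\blacksquare$
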